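\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tO}{\tilde O}
\newcommand{\LL}{\mathcal L}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Query Complexity of Locally Maximizing Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dobzinski and Mor [2015] gave a deterministic $\frac25$-approximation for maximizing a non-negative submodular function on $m$ elements. Their building block is a $(1+\epsilon)$-local maximum: a set that none of its subsets or supersets beats by more than a factor of $1+\epsilon$. They find one with $O(\frac1\epsilon m^2\log m)$ value queries. Buchbinder and Feldman [SODA'16] then showed that even the optimal ratio of $\frac12$ does not require randomization.

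We ask how many queries the building block itself requires, and find that here randomization does matter. For all small $\epsilon\ge 1/\sqrt m$, and up to logarithmic factors, the answer is $m/\epsilon^2$ for deterministic algorithms and $m/\epsilon$ for randomized ones. In particular, when $\epsilon=1/\sqrt m$ a zero-error randomized algorithm makes $O(m^{3/2})$ queries in expectation, while every deterministic algorithm needs $m^{2-o(1)}$.
\end{abstract}

\section{Introduction}

Let $M$ be a set of $m$ elements. A function $f:2^M\to\RR$ is \emph{submodular} if
$$f(S+e)-f(S)\ge f(T+e)-f(T)$$
whenever $S\subseteq T$ and $e\notin T$. We consider non-negative submodular functions that are accessed by value queries, each of which returns the real number $f(S)$ for a chosen set $S$. We write $OPT$ for a set of maximum value.

The algorithmic study of maximizing such functions began with local search. Feige, Mirrokni and Vondr\'ak \cite{FMV} used the fact that a set that cannot be improved by adding or removing one element is at least as good as all of its subsets and supersets. They deduced that such a set or its complement is a $\frac13$-approximation. They also showed that beating $\frac12$ by a constant takes exponentially many queries. Dobzinski and Mor \cite{DM} reached $\frac25-\epsilon$ deterministically by composing several local maxima. They work with the following approximate notion.

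\begin{definition}
A set $S$ is a \emph{$(1+\epsilon)$-local maximum} of $f$ if $f(T)\le(1+\epsilon)f(S)$ for every $T$ that is \emph{comparable} to $S$, that is, for every $T\subseteq S$ and every $T\supseteq S$.
\end{definition}

The motivation of \cite{DM} was the gap between deterministic and randomized algorithms. For approximation ratios this gap has since disappeared. The randomized $\frac12$-approximation of Buchbinder, Feldman, Naor and Schwartz \cite{BFNS} was derandomized by Buchbinder and Feldman \cite{BF18}.

Much less is known about the cost of the local maxima themselves. The deterministic subroutine of \cite{DM} makes $O(\frac1\epsilon m^2\log m)$ queries. Related subroutines are central to recent algorithms for constrained problems, where random sampling is used to speed them up \cite{BF24,TMF}. To our knowledge, no deterministic algorithm with a subquadratic dependence on $m$ was known, and neither was a lower bound showing that the sampling is needed. We determine the cost in both models.

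\begin{theorem}\label{thm-main}
Consider the problem of finding a $(1+\epsilon)$-local maximum of a non-negative submodular function. For every $0<\epsilon\le1$ it is solved by a deterministic algorithm with $O(m/\epsilon^2)$ queries, and by a zero-error randomized algorithm with $O(m/\epsilon)$ expected queries. Conversely, there are constants $c,\epsilon_0>0$ such that for all $\epsilon\le\epsilon_0$ and $m\ge1/\epsilon^2$:
\begin{enumerate}
\item Every deterministic algorithm makes at least $\dfrac{m}{\epsilon^2\log^c(1/\epsilon)}$ queries in the worst case.
\item Every randomized algorithm that succeeds with probability at least $\frac12$ makes at least $\dfrac{m}{\epsilon\log m\,\log^c(1/\epsilon)}$ queries in the worst case.
\end{enumerate}
\end{theorem}

The two algorithms are short adaptations of known ideas. The main contribution is the pair of lower bounds, and especially the deterministic one.\footnote{The introduction of \cite{DM} states a bound of $O(\frac1\epsilon m\log m)$ queries, whereas its technical sections have $m^2$ in place of $m$. By Theorem \ref{thm-main}, no deterministic subroutine for local maxima meets the smaller bound.} Its proof has three steps:
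\begin{enumerate}
\item Build a smooth function from about $1/\epsilon^2$ hidden vectors, called keys. The keys must be discovered in order, and the gradient is large at every set that is uncorrelated with the last key.
\item Choose the keys while the algorithm runs, so that each of them costs $\Omega(m)$ queries.
\item After the algorithm outputs $S$, change the function away from the queried sets, so that the large gradient at $S$ turns into a better subset or superset.
\end{enumerate}

Functions that reveal one direction at a time are a standard tool in continuous optimization; see Nemirovski and Yudin \cite{NY} and, for stationary points, Carmon et al.\ \cite{CDHS}. The closest results that we know of concern finding stationary points of smooth functions in Euclidean space from function values. Xia and Yuan \cite{XY} and Peng, Tang and Jia \cite{PTJ} prove lower bounds that multiply the number of gradient steps by the dimension, and the latter also exhibit a gap between deterministic and randomized methods. Our setting adds three obstacles. Submodularity constrains every entry of the Hessian, rather than its spectrum. The domain is a cube, whose boundary can create unwanted local maxima. Finally, a large gradient does not by itself give a much better comparable set. We overcome the first two with a randomly perturbed minimum over the paths of a tree. For the third we hide a good set, in the spirit of the hardness proofs of \cite{FMV,Von}.

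For $\epsilon$ much smaller than $1/\sqrt m$ we do not know the right bounds, and we leave this range open.

\section{A Nearly Tight Bound for Deterministic Algorithms}

We first give the algorithm (Subsection \ref{subsec-warmup}), which also shows where $\epsilon^2$ comes from. The rest of the section proves the lower bound.

\subsection{Warm-Up: An Algorithm with $O(m/\epsilon^2)$ Queries}\label{subsec-warmup}

If some superset of $S$ is better by a factor of $1+\epsilon$, then one pass over the elements finds a superset that is better by a factor of $1+\Omega(\epsilon^2)$. The pass is the deterministic double greedy algorithm of \cite{BFNS} with unequal weights, a variant used by Qi \cite{Qi} for a different problem. Let $\beta=\epsilon/4$.

\subsubsection*{$UP(f,S)$:}
\begin{enumerate}
\item Let $X=S$ and $Y=M$.
\item For each $e\notin S$ in turn, let $a=f(X+e)-f(X)$ and $b=f(Y-e)-f(Y)$. If $a\ge\beta b$ then add $e$ to $X$. Otherwise remove $e$ from $Y$.
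\item Return $X$, which now equals $Y$.
\end{enumerate}

\begin{lemma}\label{lem-up}
Let $U=UP(f,S)$. If $f(U)\le(1+\beta^2)f(S)$, then $f(T)\le(1+\epsilon)f(S)$ for all $T\supseteq S$.
\end{lemma}
\begin{proof}
Let $T'=(T\cup X)\cap Y$. We show that $f(T')+f(X)/\beta+\beta f(Y)$ never decreases. By submodularity $a+b\ge0$. If $e$ is added then $a\ge0$, and $T'$ either stays the same or gains $e$. In the latter case $f(T')$ drops by at most $b\le a/\beta$, since $T'\subseteq Y-e$. If $e$ is removed then $b>0$, and $T'$ either stays the same or loses $e$. In the latter case $f(T')$ drops by at most $a<\beta b$, since $X\subseteq T'-e$.

Initially $T'=T$, and at the end $T'=U$. Since $f(M)\ge0$,
$$f(T)\le(1+\beta)f(U)+\frac{f(U)-f(S)}{\beta}\le\big((1+\beta)(1+\beta^2)+\beta\big)f(S)\le(1+4\beta)f(S).$$
\end{proof}

Applying $UP$ to the function $X\mapsto f(M\setminus X)$ gives the analogous pass for subsets. The algorithm starts from a set $S$ with $f(S)\ge f(OPT)/3$, which \cite{BFNS} finds deterministically with $O(m)$ queries. It runs both passes from $S$. If one of them finds a set of value more than $(1+\beta^2)f(S)$, it moves to that set and repeats. This happens $O(1/\epsilon^2)$ times, and by Lemma \ref{lem-up} the final set is a $(1+\epsilon)$-local maximum.

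\subsection{The Hard Functions}\label{subsec-hard}

Both lower bounds use the following setup. We assume that $m=2N$, since an element on which $f$ does not depend can always be added. Let $M=[m]$. We identify a set with its indicator vector in the cube $[0,1]^m$. We write $D_e=m\cdot\partial/\partial x_e$ and $(t)_+=\max(t,0)$. For $v,y\in\RR^N$ let $\ip vy=\frac1N\sum_a v(a)y(a)$. A dot denotes the usual, unnormalized, inner product.

Let $k=2^d$ for a large integer $d$. From now on $\tO(t)$ denotes a quantity of absolute value at most $d^Ct$, where $C$ is an absolute constant.

\begin{definition}
A continuously differentiable $H:\RR^k\to\RR$ is a \emph{chain} if, for every $j$, we have $H(u)=H(u_1,\dots,u_j,0,\dots,0)$ whenever $|u_i|\le1$ for all $i\ge j$.
\end{definition}

Fix a chain $H$, \emph{keys} $v_1,\dots,v_k\in[-1,1]^N$ and numbers $R,\Lambda,K>0$. For $x$ in the cube define
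$$y(x)=(x_a-x_{N+a})_{a\in[N]},\qquad u_i(x)=R\ip{v_i}{y(x)},\qquad s(x)=\frac1m\sum_e x_e.$$
Note that $|u_i|\le R$ and $|D_eu_i|\le2R$. The queries will be answered according to
\begin{equation}\label{eq-F}
F(x)=2+G(x)+K\,s(x)(1-s(x)),\qquad\text{where } G(x)=H(u(x))/\Lambda .
\end{equation}
We say that $G$ is \emph{smooth} if $|G|\le1$ and $|D_eG(x)-D_eG(x')|\le\|x-x'\|_1/m$ for all $e$ and all $x,x'$ in the cube. A vector $z\in\RR^k$ is \emph{reachable} if there is $y\in[-1,1]^N$ with $z_i=R\ip{v_i}y$ for all $i$.

\begin{definition}
Given $S$, let $g_e=D_eF(S)/m$ for $e\notin S$ and $g_e=-D_eF(S)/m$ for $e\in S$. The set $S$ is \emph{$\gamma$-steep} if there is a set $P$, contained in $S$ or in $M\setminus S$, such that $g_e>0$ for all $e\in P$ and $\sum_{e\in P}g_e\ge\gamma$.
\end{definition}

\subsection{Proof Overview}

The lower bound follows from four claims, which are proved in Subsection \ref{subsec-proofs}. The first relates steepness to the chain. The other three are the steps listed in the introduction.

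\begin{claim}\label{STEEP}
Let $u=u(S)$. If $\nabla H(u)\cdot(z-u)\ge\alpha>0$ for some reachable $z$, then $S$ is $\frac{\alpha}{2\Lambda}$-steep.
\end{claim}

\begin{claim}[chain lemma]\label{CHAIN}
There are a chain $H$ and vectors $z^1,\dots,z^k\in\RR^k$ with $\|z^t\|_2=\tO(\sqrt k)$ such that:
\begin{enumerate}
\item $H(u)=\tO(k+\|u\|_\infty^2)$ and $\|\nabla H(u)-\nabla H(u')\|_1=\tO(\|u-u'\|_\infty)$ for all $u,u'$.
\item For every $u$ with $u_k\le1$ there is $t$ with $\nabla H(u)\cdot(z^t-u)\ge\sqrt k$.
\end{enumerate}
\end{claim}

\begin{claim}\label{KEYS}
For this chain there is $R=\tO(\sqrt k)$ with the following property. Fix $\Lambda$ and $K$, and let $N\ge\max(100k,16R^2\ln k)$. For every deterministic algorithm that makes fewer than $k\lfloor N/100\rfloor$ queries there are keys such that $z^1,\dots,z^k$ are reachable, and the output $S$ of the algorithm on $F$ has $|u_k(S)|\le1$.
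\end{claim}

\begin{claim}[planting lemma]\label{PLANT}
Let $K$ be a sufficiently large absolute constant and let $G$ be smooth. Let $\QQ$ be a family of at most $m^2$ sets, and let $S\in\QQ$ be $\gamma$-steep. Then there are a non-negative submodular $f$ that agrees with $F$ on $\QQ$, and a set $T$ comparable to $S$, such that
$$f(T)\ge f(S)+\frac{\gamma}{16}-O\Big(\frac{\log m}{m}\Big).$$
\end{claim}

\begin{proof}[Proof of the deterministic lower bound]
Let $k$ be the largest power of two that is at most $\epsilon^{-2}/\log^{c_1}(1/\epsilon)$. Here $c_1$ is a large constant, and $\epsilon_0$ is small enough given $c_1$. Then $d=\Theta(\log(1/\epsilon))$, and $m\ge\epsilon^{-2}$ implies the condition on $N$ in Claim \ref{KEYS}. Take $H$, $R$ and $K$ from the claims. By the first part of Claim \ref{CHAIN}, on the cube we have $G=\tO(k/\Lambda)$ and
$$|D_eG(x)-D_eG(x')|\le\frac{2R}{\Lambda}\,\big\|\nabla H(u(x))-\nabla H(u(x'))\big\|_1=\tO\Big(\frac{R^2}{\Lambda}\Big)\frac{\|x-x'\|_1}{m}.$$
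So we can fix $\Lambda=\tO(k)$ that makes $G$ smooth for every choice of keys.

Consider an algorithm that makes fewer than $k\lfloor N/100\rfloor$ queries, and take the keys of Claim \ref{KEYS}. By Claims \ref{CHAIN} and \ref{STEEP}, its output $S$ on $F$ is $\gamma$-steep, where
$$\gamma=\frac{\sqrt k}{2\Lambda}\ge\frac{1}{d^{O(1)}\sqrt k}\ge\epsilon\log(1/\epsilon)$$
if $c_1$ is large enough. Let $\QQ$ consist of $S$ and the queried sets, and take $f$ and $T$ from Claim \ref{PLANT}. The algorithm gets the same answers on $f$, so it outputs $S$. Now $f(S)\le3+K$ and $\frac{\log m}m=O(\epsilon)$. Hence $f(T)>(1+\epsilon)f(S)$ for small $\epsilon$, and the algorithm fails on $f$. Finally, $k\lfloor N/100\rfloor=\Omega(m\epsilon^{-2}/\log^{c_1}(1/\epsilon))$.
\end{proof}

\subsection{Proofs}\label{subsec-proofs}

\subsubsection{Observations}\label{subsec-obs}

We verify submodularity as follows. Suppose that a function $f$ on the cube has Lipschitz first derivatives. Suppose also that, for all $e$ and $e'$, we have $D_{e'}D_ef\le0$ almost everywhere on every segment in direction $e'$. Then $D_ef$ is non-increasing in each coordinate. Integrating over $x_e$ shows that the restriction of $f$ to sets is submodular.

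We fix an infinitely differentiable $\psi:\RR\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$.

\begin{proof}[Proof of Claim \ref{STEEP}]
Let $y$ witness that $z$ is reachable, and put $x_a=\frac{1+y(a)}2$ and $x_{N+a}=\frac{1-y(a)}2$. Then $u(x)=z$ and $s(x)=\frac12$, so
$$\sum_e(g_e)_+\ \ge\ \nabla F(S)\cdot(x-S)\ \ge\ \frac\alpha\Lambda+2K\Big(\frac12-s(S)\Big)^2\ \ge\ \frac\alpha\Lambda .$$
At least half of the sum on the left comes from $S$, or at least half comes from $M\setminus S$.
\end{proof}

\subsubsection{Proof of Claim \ref{CHAIN} (chain lemma)}

A sum of $k$ terms, one for each coordinate, would lose a factor of $k$ in the Lipschitz bound. We use instead a minimum of $k$ costs, each of which involves only $O(d)$ coordinates.

\paragraph{The construction.}
For $j\in[k]$ let $b_j$ be the largest power of two that divides $j$. Make $j+b_j$ the parent of $j$ for every $j<k$. This gives a tree with root $k$, the binary indexed tree of \cite{Fen}. Let $I_j$ consist of $j$ and its ancestors. The value of $b$ at least doubles from a node to its parent. Hence $|I_j|\le d+1$, and $i-j<b_i$ for all $i\in I_j$.

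We have $2k$ \emph{terms}
$$\ell_i^+(u)=(u_i-1)_+^2,\qquad \ell_i^-(u)=-(2-u_i)_+^2\qquad(i\in[k]).$$
Every term $\ell$ satisfies
\begin{equation}\label{eq-term}
\nabla\ell\ge0,\qquad\|\nabla\ell\|_1=2\sqrt{|\ell|},\qquad|\ell(u+h)-\ell(u)-\nabla\ell(u)\cdot h|\le\|h\|_\infty^2.
\end{equation}
Let $\LL_j=\{\ell_j^-\}\cup\{\ell_i^+:i\in I_j\}$. This set has at most $n:=d+2$ terms. Give each term an independent random multiplier $\xi_\ell\in[1,2]$ with density $\lambda e^{-\lambda|\xi-3/2|}/(2-2/k)$, where $\lambda=2\ln k$. Define
$$c_j(u)=20j+\sum_{\ell\in\LL_j}\xi_\ell\,\ell(u),\qquad H(u)=\E\Big[\min_{j\in[k]}c_j(u)\Big].$$
Let $J(u)$ be the smallest index that attains the minimum. Clearly $H(u)=\tO(k+\|u\|_\infty^2)$.

Suppose that $|u_i|\le1$ for all $i\ge j$. For such $i$ we have $\ell_i^+=0$, and so $20i-18\le c_i\le20i-1$. The minimum is therefore attained among $c_1,\dots,c_j$. These costs do not change when $u_{j+1},\dots,u_k$ are set to zero. This is the identity required of a chain.

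\paragraph{The gradient is Lipschitz.}
We use an isolation argument in the style of \cite{MVV,BV}. For a real number $\theta$ let $\mu(\theta)=\min(\Pr[\xi<\theta],\Pr[\xi>\theta])$, where $\xi$ is a multiplier. Direct integration gives $e^{-\lambda|\theta-3/2|}/(2-2/k)\le\mu(\theta)+1/k$. Therefore
\begin{equation}\label{eq-noise}
\Pr[|\xi-\theta|\le w]\le6\lambda w\,(\mu(\theta)+1/k)\qquad\text{for } 0\le w\le1/\lambda.
\end{equation}

Fix $u$ and $h\neq0$. Let $\eta=\|h\|_\infty$, $J=J(u)$ and $J'=J(u+h)$. Below, $|\ell|$ stands for $|\ell(u)|$. Consider the non-negative random variables
$$Y=c_J(u+h)-c_{J'}(u+h),\qquad Y'=c_{J'}(u)-c_J(u).$$
We show that $\E[Y]=\tO(\eta^2)$. If $J=J'$ then $Y=0$. Otherwise let $\ell$ be a term of $\LL_J\triangle\LL_{J'}$ with the largest $|\ell|$. The common terms cancel in $Y+Y'$, so \eqref{eq-term} gives
$$Y+Y'\le4n\big(2\eta\sqrt{|\ell|}+\eta^2\big).$$
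Call a term \emph{large} if $\sqrt{|\ell|}\ge12n\lambda\eta$. If our term $\ell$ is not large then $Y=\tO(\eta^2)$. If it is large then $Y+Y'\le w_\ell:=12n\eta\sqrt{|\ell|}$.

The term $\ell^+_k$ lies in every $\LL_j$, so it is never selected. For each other term define
$$\Delta_\ell=\min_{j:\,\ell\in\LL_j}c_j(u)-\min_{j:\,\ell\notin\LL_j}c_j(u).$$
For the selected term, one of the two minima equals $c_J(u)$ and the other lies between $c_J(u)$ and $c_{J'}(u)$. Thus $|\Delta_\ell|\le Y'$, and we get
$$\E[Y]\le\tO(\eta^2)+\sum_{\text{large }\ell\neq\ell_k^+}w_\ell\Pr[|\Delta_\ell|\le w_\ell].$$
Fix a term $\ell$ of this sum and condition on all the other multipliers. Then $\Delta_\ell=\ell(u)(\xi_\ell-\theta)$ for some number $\theta$. The event $\Delta_\ell<0$ has conditional probability at least $\mu(\theta)$, and it implies that $\ell\in\LL_J$. Since $w_\ell/|\ell|\le1/\lambda$, we may apply \eqref{eq-noise} and then remove the conditioning:
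$$w_\ell\Pr[|\Delta_\ell|\le w_\ell]\le6\lambda\frac{w_\ell^2}{|\ell|}\Big(\Pr[\ell\in\LL_J]+\frac1k\Big)=6\lambda(12n\eta)^2\Big(\Pr[\ell\in\LL_J]+\frac1k\Big).$$
The last factor sums to at most $n+2$ over all terms. Hence $\E[Y]=\tO(\eta^2)$.

Let $\hat g(u)=\E[\nabla c_{J}(u)]$, where the gradient is taken with $J=J(u)$ held fixed. We have $H(u+h)=\E[c_J(u+h)]-\E[Y]$, so \eqref{eq-term} gives
$$H(u+h)-H(u)-\hat g(u)\cdot h=\tO(\|h\|_\infty^2)\qquad\text{for all }u,h.$$
In particular $H$ is differentiable and $\nabla H=\hat g$. Let $\|h'\|_\infty=\eta$. Apply the estimate to the steps from $u$ to $u+h$, from $u+h$ to $u+h+h'$, and from $u$ to $u+h+h'$. Subtracting yields $(\nabla H(u+h)-\nabla H(u))\cdot h'=\tO(\eta^2)$. Maximizing over $h'$ proves the first part of the claim.

\paragraph{The vectors $z^t$.}
Let $z^t=\rho+\sqrt k\,\kappa^t$, where
$$\rho_i=2+7\sqrt{b_i},\qquad\kappa^t_i=\Big(\sum_{j:\,i\in I_j}\frac1{1+|j-t|}\Big)^{1/2}.$$
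We have $\sum_ib_i\le k(d+1)$ and $\|\kappa^t\|_2^2\le(d+1)\sum_j\frac1{1+|j-t|}=O(d^2)$. Thus $\|z^t\|_2=\tO(\sqrt k)$.

Fix $u$ with $u_k\le1$ and let $J=J(u)$. We find $t$, depending only on $u$, such that for all values of the multipliers
\begin{equation}\label{eq-two}
\nabla c_J(u)\cdot(\rho-u)\ge0\qquad\text{and}\qquad\nabla c_J(u)\cdot\kappa^t\ge1 .
\end{equation}
The second part of the claim then follows by taking expectations. Note that $\nabla c_J(u)$ is non-negative and is supported on $I_J$.

The first inequality is immediate if $u_i\le\rho_i$ for all $i\in I_J$. Otherwise let $i$ be the largest index in $I_J$ with $u_i>\rho_i$. Since $u_k\le1$, we have $i<k$. Let $i'=i+b_i$ be the parent of $i$. The terms $\ell^+_l$ with $l\in I_{i'}$ have $u_l\le\rho_l$, so their contribution is non-negative. Let $\LL'$ be the set of the remaining terms of $\LL_J$. From $c_J\le c_{i'}$ and $\ell^-_{i'}\le0$ we get
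$$\sum_{\ell\in\LL'}\xi_\ell\,\ell(u)\le20(i'-J)\le40b_i.$$
Let $\mathbf 2=(2,\dots,2)$. Both kinds of terms satisfy $\nabla\ell(u)\cdot(\mathbf 2-u)\ge-2\ell(u)$. Since $\rho\ge\mathbf 2$ and $\ell_i^+\in\LL'$,
$$\sum_{\ell\in\LL'}\xi_\ell\nabla\ell(u)\cdot(\rho-u)\ge-80b_i+2(u_i-1)(\rho_i-2)\ge-80b_i+98b_i>0.$$

For the second inequality let $\omega_j=\sum_{\ell\in\LL_j}|\ell(u)|$ and $c^*=\min_j(20j+2\omega_j)$. Let $t\in[k]$ be an index closest to $c^*/20$. Since $|c_j-20j|\le2\omega_j$ for all $j$,
$$20J-2\omega_J\le c_J\le c^*\le20J+2\omega_J.$$
Hence $|J-t|\le2|J-c^*/20|\le\omega_J/5$. Also $\omega_J\ge(u_J-1)_+^2+(2-u_J)_+^2\ge\frac12$. Together with \eqref{eq-term} these give
$$\|\nabla c_J(u)\|_1\ge2\sqrt{\omega_J}\ge\sqrt{1+|J-t|}.$$
As $\kappa^t_i\ge(1+|J-t|)^{-1/2}$ for every $i\in I_J$, this proves \eqref{eq-two}. \qed

\subsubsection{Proof of Claim \ref{KEYS}}

We use the partial coloring lemma of Lovett and Meka, started at the origin.

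\begin{theorem}[{\cite[Theorem 4]{LM}}]\label{thm-LM}
Let $y_1,\dots,y_q\in\RR^N$, and let $\tau_1,\dots,\tau_q\ge0$ satisfy $\sum_l e^{-\tau_l^2/16}\le N/16$. Then there is $v\in[-1,1]^N$ such that $|v\cdot y_l|\le\tau_l\|y_l\|_2$ for all $l$, and $|v(a)|\ge0.9$ for at least $N/2$ coordinates $a$.
\end{theorem}

Let $\zeta=\max_t\|z^t\|_2$, $\bar z^t=z^t/\zeta$ and $R=4\zeta(1+\ln(400k))$. Given the first $j$ keys, define
$$X^t_j=\sum_{i\le j}\bar z^t_iv_i,\qquad\Phi_j=\frac1N\sum_{t\in[k]}\sum_{a\in[N]}\cosh\big(X^t_j(a)\big)\exp\Big(-\frac12\sum_{i\le j}(\bar z^t_i)^2\Big).$$
We will maintain $\Phi_j\le\Phi_0=k$.

Treat the output of the algorithm as one more query. Split the queries into $k$ consecutive phases of at most $\lfloor N/100\rfloor$ queries each, where the last phases may be empty. In phase $j$ the keys $v_1,\dots,v_{j-1}$ are already fixed, and we answer according to \eqref{eq-F} with the other keys set to zero.

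We choose $v_j$ when phase $j$ ends. Call a coordinate $a$ \emph{frozen} if $|X^t_{j-1}(a)|>\ln(400k)$ for some $t$. A frozen coordinate contributes more than $100k/N$ to $\Phi_{j-1}$, so there are at most $N/100$ of them. Apply Theorem \ref{thm-LM} with the following thresholds:
\begin{itemize}
\item $0$ for the earlier keys, for the unit vectors of the frozen coordinates, and for the vectors $y(Q)$ of the queries $Q$ of phase $j$;
\item $4\sqrt{\ln k}$ for the vectors $y(Q)$ of the earlier queries, of which there are at most $kN/100$.
\end{itemize}
The sum in the theorem is at most $4N/100\le N/16$. The resulting vector has $\ip vv>\frac14$, and we scale it down so that $\ip vv=\frac14$. Since
$$\cosh(x+h)+\cosh(x-h)\le2e^{h^2/2}\cosh x,$$
one of the two choices $v_j=\pm v$ gives $\Phi_j\le\Phi_{j-1}$. We take that choice.

Consider the final keys and a query $Q$ of phase $j$. We have $u_j(Q)=0$, and for $i>j$ we have $|u_i(Q)|\le4R\sqrt{(\ln k)/N}\le1$. Since $H$ is a chain, our answer was $F(Q)$. So we have simulated the run of the algorithm on $F$, and its output $S$ has $|u_k(S)|\le1$.

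It remains to check reachability. In each phase a frozen coordinate of $X^t$ does not move, and any other coordinate moves by at most $1$. Hence $\|X^t_k\|_\infty\le1+\ln(400k)$, and $y=\frac{4\zeta}RX^t_k$ lies in $[-1,1]^N$. The keys are orthogonal and $\ip{v_i}{v_i}=\frac14$, so $R\ip{v_i}y=z^t_i$ for all $i$. \qed

\subsubsection{Proof of Claim \ref{PLANT} (planting lemma)}

We find a direction from $S$ that the queries have missed, and remove the curvature of $F$ along it.

Let $P$ witness that $S$ is $\gamma$-steep. Let $Z$ contain each element of $P$ independently with probability $\frac18$. By Markov's inequality applied to $\sum_{e\in P\setminus Z}g_e$, we have $\sum_{e\in Z}g_e\ge\gamma/16$ with probability at least $\frac1{15}$. Let $b=\log_2(16m^2)$. For every set $B$ we have $\E[2^{|Z\cap B|}]\le(9/8)^{|B|}\le2^{|B|/4}$, so
$$\Pr\big[|Z\cap B|\ge|B|/4+b\big]\le\frac1{16m^2}.$$
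We can therefore fix $Z$ such that $\sum_{e\in Z}g_e\ge\gamma/16$ and $|Z\cap(Q\triangle S)|\le|Q\triangle S|/4+b$ for all $Q\in\QQ$.

Let $\delta=4b/m$, and define
$$r(x)=\frac1m\sum_{e\in M}|x_e-S_e|,\qquad r_Z(x)=\frac1m\sum_{e\in Z}|x_e-S_e|,\qquad\phi=\frac{r_Z}{r+\delta}.$$
As $S$ is a vertex of the cube, $r$ and $r_Z$ are affine on the cube. Let $L(x)=G(S)+\nabla G(S)\cdot(x-S)$ and $W=G-L$. Smoothness gives $|D_eW|\le r$ and $|W|\le r^2/2$. Define
$$f=2+L+\psi(\phi)W+Ks(1-s)+K(2r_Z-r-\delta)_+^2.$$
On $\QQ$ we have $\phi\le\frac14$, so $f=F$ there. Also $L+\psi(\phi)W\ge G-|W|\ge-\frac32$, so $f$ is non-negative.

Next we check submodularity. Differentiating $\phi$ gives $|D_e\phi|=O(\frac1{r+\delta})$ and $|D_{e'}D_e\phi|=O(\frac1{(r+\delta)^2})$. By smoothness, $|D_{e'}D_eW|\le1$ almost everywhere on each segment in direction $e'$. The product rule and the bounds on $W$ now show that $|D_{e'}D_e(\psi(\phi)W)|\le C_0$ almost everywhere on the segment, where $C_0$ depends only on $\psi$. Let $K\ge\max(1,C_0)$. There are two cases.
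\begin{itemize}
\item Where $\phi<\frac12$, the last term of $f$ vanishes, and $D_{e'}D_ef\le C_0-2K<0$.
\item Where $\phi>\frac12$, the term $\psi(\phi)W$ vanishes. Since $D_e(2r_Z-r)=\pm1$ for every $e$, we get $D_{e'}D_ef=-2K\pm2K\le0$.
\end{itemize}
The segment has at most one point with $\phi=\frac12$. By Subsection \ref{subsec-obs}, $f$ is submodular.

Finally let $T=S\triangle Z$, which is comparable to $S$, and let $\alpha=|Z|/m$. Then $r(T)=r_Z(T)=|s(T)-s(S)|=\alpha$, and
$$f(T)-f(S)=\sum_{e\in Z}g_e+\psi(\phi(T))W(T)-K\alpha^2+K(\alpha-\delta)_+^2.$$
If $\alpha\ge\delta$ then $\psi(\phi(T))=0$, and the last three terms add up to at least $-2K\delta$. If $\alpha<\delta$ they add up to at least $-(K+\frac12)\alpha^2\ge-2K\delta$. In both cases $f(T)\ge f(S)+\gamma/16-2K\delta$. \qed

\section{A Nearly Tight Bound for Randomized Algorithms}

\subsection{The Algorithm}

The algorithm is an unconstrained version of the sampling local searches of \cite{TMF,BF24}. Let
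$$\Gamma(S)=\sum_e\big(f(S\triangle\{e\})-f(S)\big)_+.$$
By submodularity, $f(T)\le f(S)+\Gamma(S)$ for every $T$ comparable to $S$. As before, start from a set $S$ with $f(S)\ge f(OPT)/3$. Then repeat:
\begin{enumerate}
\item With probability $1/m$, compute $\Gamma(S)$ and return $S$ if $\Gamma(S)\le\epsilon f(S)$.
\item Pick a uniformly random $e\in M$, and move to $S\triangle\{e\}$ if it has a higher value.
\end{enumerate}
The output is always a $(1+\epsilon)$-local maximum. An iteration that starts with $\Gamma(S)>\epsilon f(S)$ gains $\Gamma(S)/m\ge\epsilon f(OPT)/(3m)$ in expectation. So the expected number of these iterations is at most $2m/\epsilon$. Any other iteration stops the algorithm with probability $1/m$, so the expected number of those is at most $m$. Given the past, each iteration makes $O(1)$ queries in expectation. The total is $O(m/\epsilon)$.

\subsection{Proof Overview}

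Against a randomized algorithm, the keys and the planted set must be fixed before the run. We use the setup of Subsection \ref{subsec-hard} with $K=1$, keys in $\{\pm1\}^N$, $k<m$, and a different chain. The new chain works with $R=\tO(1)$, so discovering a key means finding a set that has nearly constant correlation with it. It also has bounded third derivatives, which lets one hidden set serve all likely outputs. Below, $o(1)$ refers to $m\to\infty$.

\begin{claim}\label{RCHAIN}
There are $R=\tO(1)$, with $R\ge1$, and a three times continuously differentiable chain $H$ such that:
\begin{enumerate}
\item For $\|u\|_\infty\le3R$, the absolute values of $H$ and of all its partial derivatives of order at most three add up to $\tO(k)$.
\item If $\|u\|_\infty\le R$ and $u_k\le1$, then there is $i$ such that $\nabla H(u)\cdot(z-u)\ge\frac1{16}$ for every $z$ with $z_i=R$ and $\min_jz_j\ge-1$.
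\end{enumerate}
\end{claim}

\begin{claim}\label{RKEYS}
Let the keys be independent and uniform in $\{\pm1\}^N$, and let $q=\lfloor N/(4R^2\ln(2N+1))\rfloor$. Fix a deterministic algorithm that makes fewer than $kq$ queries. With probability $1-o(1)$, its output $S$ on $F$ has $|u_k(S)|\le1$, and $R|\ip{v_i}{v_j}|\le1$ for all $i\ne j$.
\end{claim}

\begin{claim}\label{RPLANT}
Suppose that $\delta:=40R\sqrt{(\ln m)/m}\le1$. There is $\Lambda=\tO(k)$ such that every choice of keys admits a random non-negative submodular function $f$ with the following property. For every family $\QQ$ of at most $m^2$ sets and every $\gamma$-steep $S\in\QQ$, with probability $1-o(1)$:
\begin{enumerate}
\item $f$ agrees with $F$ on $\QQ$, and $f(S)\le4$.
\item $f(T)\ge f(S)+\gamma/3-8\delta$ for some $T$ comparable to $S$.
\end{enumerate}
\end{claim}

\begin{proof}[Proof of the randomized lower bound]
Let $k$ be the largest power of two that is at most $\epsilon^{-1}/\log^{c_1}(1/\epsilon)$, for a large constant $c_1$. Again $d=\Theta(\log(1/\epsilon))$, and $m\ge\epsilon^{-2}$ gives $\delta=\tO(\epsilon)$. Draw uniform keys, and then draw $f$ as in Claim \ref{RPLANT}. By averaging, it suffices to show that a deterministic algorithm that makes fewer than $kq$ queries fails on this distribution with probability $1-o(1)$.

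Fix keys for which the conclusion of Claim \ref{RKEYS} holds. Let $S$ be the output on $F$, and let $\QQ$ consist of $S$ and the queries of that run. Let $i$ be the index that Claim \ref{RCHAIN} gives for $u(S)$. The vector $z=(R\ip{v_j}{v_i})_j$ is reachable, has $z_i=R$, and has no entry below $-1$. By Claim \ref{STEEP}, $S$ is $\gamma$-steep for
$$\gamma=\frac1{32\Lambda}\ge\frac{\epsilon\log^{c_1}(1/\epsilon)}{d^{O(1)}}.$$
If $c_1$ is large enough then $\gamma/3-8\delta>4\epsilon$. By Claim \ref{RPLANT}, with probability $1-o(1)$ the algorithm outputs $S$ on $f$ as well, and $S$ is not a $(1+\epsilon)$-local maximum of $f$. Finally, $kq\ge m/(\epsilon\log m\log^c(1/\epsilon))$ for a suitable constant $c$.
\end{proof}

\subsection{Proofs}

\subsubsection{Proof of Claim \ref{RCHAIN}}

Let $p=d+4$. Let $\theta$ equal $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and let
$$\theta(1+x)=\frac{x^p}{x^p+(1-x)^p}\qquad(0<x<1).$$
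The first three derivatives of $\theta$ are continuous and are $O(p^3)$. To see this for $x\le\frac12$, write $\theta=w^p/(1+w^p)$ with $w=\frac x{1-x}\le1$; the other half is symmetric. Let $\mu=\min(\theta,1-\theta)$. Then
\begin{equation}\label{eq-theta}
\mu\le\theta'\le5p\,(\mu+1/k).
\end{equation}
Indeed, $\theta'=\frac{p\,\theta(1-\theta)}{x(1-x)}$. This gives the lower bound, and also the upper bound for $\frac13\le x\le\frac23$. For $x<\frac13$ we have $\theta'\le pw^{p-1}/(1-x)^2\le p/k$, and the case $x>\frac23$ is symmetric.

Take a complete binary tree whose leaves are $1,\dots,k$ from left to right. Give the label $i$ to the internal node that separates leaf $i$ from leaf $i+1$. Walk down from the root, turning right at node $i$ with probability $\theta(u_i)$, and let $J$ be the leaf reached. Define
$$H(u)=\E\Big[J+\frac{u_J}{4R}\Big],\qquad R=6\big(d(1+20pd)+2\big).$$
Reaching a leaf $j>1$ requires a right turn at node $j-1$. So if $|u_i|\le1$ for all $i\ge j$, then $J\le j$, and the walk does not change when $u_{j+1},\dots,u_k$ are set to zero. Thus $H$ is a chain.

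The probability of a leaf is a product of $d$ factors, one for each level. There are $O(d^3)$ ways to assign at most three differentiations to the levels. Fix one of them, and sum absolute values over the leaves, from the bottom of the tree upwards. A level that is not differentiated contributes a factor of $1$, and any other level contributes $O(p^3)$. The payoff $J+\frac{u_J}{4R}$ is affine in $u$, and its absolute value is at most $k+1$ for $\|u\|_\infty\le3R$. The first part of the claim follows.

Now let $\|u\|_\infty\le R$ and $u_k\le1$. For an internal node $i$, let $\pi_i$ be the probability of visiting it, let $n_i$ be the number of leaves below it, and let $\mu_i=\mu(u_i)$. Let $\Delta_i$ be the expected payoff from its right child minus the expected payoff from its left child. Then
$$\frac{\partial H}{\partial u_i}=B_i+\frac{\Pr[J=i]}{4R},\qquad\text{where } B_i=\pi_i\,\theta'(u_i)\,\Delta_i\text{ for }i<k,\text{ and }B_k=0.$$
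Let $a_i^+$ and $a_i^-$ be the expectations of $|J-i-\frac12|$ for walks that start at the right and left child of $i$. Both are at least $\frac12$, and $|\Delta_i-a_i^+-a_i^-|\le\frac12$. Hence
$$\tfrac12\le\max(a_i^+,a_i^-)\le\Delta_i\le n_i.$$
In particular $\nabla H(u)\ge0$. Moreover $\partial H/\partial u_i>0$ only if $u_i<2$, because reaching a leaf $i<k$ requires a left turn at node $i$.

Let $h=\|\nabla H(u)\|_\infty$. The \emph{heavy path} is the path from the root that always takes a likelier turn. If the walk follows it to its leaf with probability at least $\frac12$, then $h\ge\frac1{8R}$. Otherwise $\sum\pi_i\mu_i\ge\frac12$, where the sum is over the $d$ internal nodes of the path. By \eqref{eq-theta}, some $B_i$ is then at least $\frac1{4d}$. In both cases $h\ge\frac1{8R}$.

We next bound $\|\nabla H(u)\|_1$. Let $i$ be on the heavy path, and suppose by symmetry that the path turns left at $i$. Let $l$ be an internal node in the right subtree of $i$. A visit to $l$ implies $|J-i-\frac12|\ge\frac12$, and a right turn at $l$ implies $|J-i-\frac12|\ge n_l/2$. By \eqref{eq-theta},
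$$B_l\le5p\,(\pi_l\mu_ln_l+\pi_l)\le20p\,\E\big[\,|J-i-\tfrac12|\cdot\mathbf 1[\text{the walk visits }l]\,\big].$$
The walk visits at most $d$ internal nodes. So the sum of $B_l$ over the right subtree of $i$ is at most $20pd\,\pi_i\mu_ia_i^+\le20pd\,B_i$. Every internal node off the heavy path lies in one such subtree. Therefore
$$\|\nabla H(u)\|_1\le d(1+20pd)h+\frac1{4R}\le\frac{Rh}6.$$
Let $i$ be a coordinate where the gradient equals $h$. For $z$ as in the claim,
$$\nabla H(u)\cdot(z-u)\ge Rh-\|\nabla H(u)\|_1-2\|\nabla H(u)\|_1\ge\frac{Rh}2\ge\frac1{16}.$$
This completes the proof. \qed

\subsubsection{Proof of Claim \ref{RKEYS}}

Treat the output as a query, and split the queries into $k$ phases of at most $q$ queries. Consider the run in which phase $j$ is answered with $v_{j+1},\dots,v_k$ set to zero. Condition on $v_1,\dots,v_{j-1}$. This determines the queries of the earlier phases. The answer to a query $Q$ of phase $j$ is then determined by the integer $v_j\cdot y(Q)\in[-N,N]$. So all queries of phases $1,\dots,j$ belong to a family that does not depend on $v_j$ and has size at most
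$$kq(2N+1)^q\le m^2e^{N/(4R^2)}.$$
For a fixed $y\in[-1,1]^N$, Hoeffding's inequality gives $\Pr[R|\ip{v_j}y|>1]\le2e^{-N/(2R^2)}$. Take a union bound over this family, over the earlier keys, and over $j$. Since $R$ is at most polylogarithmic in $m$, the total failure probability is $o(1)$.

When no failure occurs, a query $Q$ of phase $j$ has $|u_i(Q)|\le1$ for all $i\ge j$. As $H$ is a chain, the run that we considered is the run on $F$, and the claim follows. \qed

\subsubsection{Proof of Claim \ref{RPLANT}}

Let $A$ contain each element of $M$ independently with probability $\frac13$. Put $\sigma_e=1$ for $e\in A$ and $\sigma_e=-\frac12$ otherwise, so that $\E[\sigma_e]=0$. Write $u_i(x)=\frac1m\sum_e\alpha_{i,e}x_e$, where $|\alpha_{i,e}|=2R$. Define
$$w_0(x)=\frac1m\sum_e\sigma_ex_e,\qquad w_i(x)=\frac1m\sum_e\sigma_e\alpha_{i,e}x_e,\qquad\nu=\Big(\sum_{i=0}^kw_i^{2d}\Big)^{1/(2d)},$$
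and let $w=(w_1,\dots,w_k)$. We have $\max_{i\ge0}|w_i|\le\nu\le2\max_{i\ge0}|w_i|\le4R$. Where $\nu>0$, differentiation and H\"older's inequality give $D_e\nu=\tO(1)$ and $D_{e'}D_e\nu=\tO(1/\nu)$. Let
$$L=\frac{H(u-w)+\nabla H(u-w)\cdot w}{\Lambda},\qquad W=G-L=\frac1\Lambda\int_0^1t\;w^{\top}\nabla^2H(u-tw)\,w\;dt.$$
The vector $u-w$ does not depend on the coordinates in $A$. Hence $L$ is affine in these coordinates when the others are fixed. Define
$$f=2+L+\psi(\nu/\delta)W+s(1-s)+(|w_0|-\delta)_+^2.$$

By the first part of Claim \ref{RCHAIN}, the functions $G$, $L$ and $W$, and their first and second derivatives under the operators $D_e$, are $\tO(k/\Lambda)$. The integral formula also gives $W=\tO(k\nu^2/\Lambda)$ and $D_eW=\tO(k\nu/\Lambda)$. The first and second derivatives of $\psi(\nu/\delta)$ vanish unless $\frac\delta4\le\nu\le\frac\delta2$, and there they are $\tO(1/\nu)$ and $\tO(1/\nu^2)$. So we can fix $\Lambda=\tO(k)$, depending only on $k$, such that
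$$|G|\le1,\qquad|D_eG|\le1,\qquad|W|\le\nu^2,\qquad|D_eW|\le\nu,$$
and such that $L+\psi(\nu/\delta)W$ and its second derivatives are at most $1$ in absolute value. In particular $f\ge0$ and $F\le4$.

We check submodularity. Where $|w_0|<\delta$ we have $D_{e'}D_ef\le1-2<0$. Where $|w_0|>\delta$ the factor $\psi(\nu/\delta)$ vanishes, so
$$D_{e'}D_ef=D_{e'}D_eL-2+2\sigma_e\sigma_{e'}.$$
This equals $0$ if $e,e'\in A$, and is at most $1-2+\frac12$ otherwise. A segment in direction $e'$ has at most two points with $|w_0|=\delta$. By Subsection \ref{subsec-obs}, $f$ is submodular.

Now fix $\QQ$ and $S$, and let $P$ witness that $S$ is $\gamma$-steep. None of them depends on $A$. For a fixed set $Q$ and index $i\ge0$, Hoeffding's inequality gives
$$\Pr[|w_i(Q)|>\delta/8]\le2e^{-\delta^2m/(288R^2)}\le2m^{-5}.$$
So with probability $1-o(1)$ we have $\nu\le\delta/4$ on $\QQ$, and then $f=F$ on $\QQ$. Let $Z=P\cap A$. Since $|g_e|\le2/m$, Hoeffding's inequality also gives $\sum_{e\in Z}g_e\ge\gamma/3-\delta$ with probability $1-o(1)$.

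Assume that both events occur. Let $T=S\triangle Z$, which is comparable to $S$, and let $\alpha=|Z|/m$. We bound the change in each term of $f$ from $S$ to $T$:
\begin{itemize}
\item $L$ is affine on the segment from $S$ to $T$, and $|D_eW(S)|\le\delta$. So $L$ changes by at least $\nabla G(S)\cdot(T-S)-\delta$.
\item The term $\psi(\nu/\delta)W$ is at most $\delta$ in absolute value everywhere, so it changes by at least $-2\delta$.
\item The term $s(1-s)$ changes by its first-order change at $S$, minus $\alpha^2$.
\item The last term vanishes at $S$. Since $|w_0(T)|\ge\alpha-\delta$, at $T$ it is at least $(\alpha-2\delta)_+^2\ge\alpha^2-4\delta$.
\end{itemize}
The two first-order changes add up to $\sum_{e\in Z}g_e$. Therefore $f(T)-f(S)\ge\sum_{e\in Z}g_e-7\delta\ge\gamma/3-8\delta$. \qed

\end{document}
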